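# A Landau-Type Sampling Theorem for the Koopman Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampling theorem of Zeng, Liu and Yuan recovers a signal in a generator-bounded space when the sampling frequency exceeds twice the largest absolute imaginary part of its Koopman spectrum. This work replaces that bound by one that depends on the shape of the spectrum. The spectrum is assumed to lie in a known open set $\Omega$ without holes, which need not be convex or connected. We attach to $\Omega$ a *shadow width* $W(\Omega)$, which never exceeds the earlier bound and can be arbitrarily smaller. We prove that: 1) every set of positive sampling times that reproduces the exponential growth rate of all such signals has average frequency at least $W(\Omega)$; 2) for an explicit quasi-periodic set of positive times, and almost surely for uniformly jittered and Poisson times, there is no aliasing if and only if the frequency is at least $W(\Omega)$, and growth rates are then reproduced as well. For these sets we also find the exact threshold of two-sided sampling. A linear reconstruction method is shown to converge whenever there is no aliasing.

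## I. INTRODUCTION

The rate at which a continuous-time signal must be sampled depends on what is known about it in advance. If its Fourier spectrum lies in a symmetric interval, the answer is the Nyquist rate [1]. Zeng, Liu and Yuan [2] treat signals that also grow or decay. They replace the Fourier spectrum by the Koopman spectrum $\sigma(L)\subset\mathbb C$, where $L$ is the generator of time shifts. Their main theorem states that uniform sampling at frequency $\omega_s$ is free of aliasing exactly when
$$\omega_s>2\max|\operatorname{Im}\sigma(L)| \tag{1}$$
for some generator-bounded space containing the signal. The generator is recovered there by a principal logarithm, so the only information used is that the spectrum lies in a horizontal strip.

Earlier work refines bounds of this kind in two directions. The first allows a disconnected spectrum but keeps it on the frequency axis. Landau [3] showed that stable sampling then requires a frequency at least the measure of the spectrum. Olevskii and Ulanovskii [4], and Matei and Meyer [5], found sets that sample every compact spectrum of smaller measure. Bertolini, Florit-Simon, Liehr and Taylor [6] recently proved universal uniqueness for all measurable spectra of smaller measure.

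The second direction allows a complex spectrum and starts from Carlson's theorem [7]. Theorems of V. Bernstein and Levinson [8] recover the growth rate of a function from its samples. Malliavin and Rubel [9] characterized the uniqueness sets for horizontal strips, and Leont'ev [10] proved uniqueness for curvilinear strips of vertical width $\omega_s$. More recent criteria treat all convex regions of a given width [11] and nonuniformly sampled operator orbits [12]. These criteria depend only on densities of the sampling set. They therefore cannot certify a rate below one at which uniform sampling aliases.

This work finds the counterpart of Landau's rate for an arbitrary planar region without holes. To our knowledge it has not been determined before. A natural guess is the largest measure of a vertical section of the region, and this guess is wrong. Each section must first be enlarged by the gaps that the region encloses on their right. We call the enlarged section a shadow, and the rate is the supremum of the measures of the shadows (Theorem 1). For a thin region shaped like "<", the rate tends to zero with the thickness, while uniform sampling aliases at every frequency below the full height. For its mirror image ">", the rate is the full height.

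Section II introduces the signals and the sampling sets. Section III proves the sampling theorems, Section IV evaluates the rate in examples, and Section V gives the reconstruction method. The longer proofs are in the appendices.

### A. Notation

$|S|$ is the Lebesgue measure of $S\subset\mathbb R$, and $S^\delta=S+[-\delta,\delta]$. A *multiband set* is a finite, possibly empty, union of nondegenerate compact intervals. $PW(S)$ consists of the $L^2$ functions with Fourier transform supported in $S$. $A(S)$ consists of the functions $f(t)=\int e^{i\omega t}d\nu(\omega)$ with $\nu$ a complex measure on $S$, and $\|f\|_A=\|\nu\|$ is the total variation. For a compactly supported complex measure $\mu$ on $\mathbb C$ we write $g_\mu(t)=\int e^{zt}d\mu(z)$. Finally, $\operatorname{sinc}t=(\sin t)/t$.

## II. PRELIMINARY

### A. The Koopman operator and the signal class

A *generator-bounded space* [2] is a separable Banach space of functions on $\mathbb R$ that is invariant under the Koopman operators $U^\tau g(t)=g(t+\tau)$, $\tau\ge0$, and on which the generator $L=d/dt$ is bounded. Thus $U^\tau=e^{\tau L}$. As is implicit in [2], evaluation at $t=0$ is assumed continuous.

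**Definition 1 (Signal class).** A *spectral region* is a nonempty open set $\Omega\subset\mathbb C$ whose complement in the Riemann sphere is connected. The class $\mathcal E(\Omega)$ consists of all signals that belong to some generator-bounded space with $\sigma(L)\subset\Omega$.

Throughout, $\Omega$ is a spectral region.

**Lemma 1 (Representation).** A signal lies in $\mathcal E(\Omega)$ if and only if it equals $g_\mu$ for a measure $\mu$ with compact support in $\Omega$. The class $\mathcal E(\Omega)$ is a linear space of entire functions, closed under multiplication by polynomials.

*Proof.* If $\sigma(L)\subset\Omega$ and $\Gamma\subset\Omega$ is a cycle surrounding $\sigma(L)$, then
$$g(t)=(e^{tL}g)(0)=\frac1{2\pi i}\int_\Gamma e^{zt}\,\big((z-L)^{-1}g\big)(0)\,dz. \tag{2}$$

Conversely, give the space $\{g_{\phi|\mu|}:\phi\in L^2(|\mu|)\}$ the quotient norm. Differentiation corresponds to multiplying $\phi$ by $z$. The kernel of the quotient map consists of those $\phi$ for which $\phi|\mu|$ annihilates all polynomials. By Runge's theorem, this kernel is invariant under multiplication by $(\zeta-z)^{-1}$ for each $\zeta\notin\Omega$. Hence the space is generator-bounded with $\sigma(L)\subset\Omega$.

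The last claim follows from $te^{\zeta t}=\frac1{2\pi i}\int_\Gamma e^{zt}(z-\zeta)^{-2}dz$, with $\Gamma\subset\Omega$ surrounding $\operatorname{supp}\mu$. ∎

### B. The sampling problem

A *sampling set* is a set $\Lambda=\{\lambda_1<\lambda_2<\cdots\}\subset(0,\infty)$ with $\lambda_n\to\infty$. Its sampling frequency is
$$\omega_s=2\pi\liminf_{r\to\infty}\frac{\#(\Lambda\cap[0,r])}{r}.$$
The growth rates of a signal and of its samples are
$$\gamma(g)=\limsup_{t\to+\infty}\frac{\log|g(t)|}{t},\qquad \gamma_\Lambda(g)=\limsup_{n\to\infty}\frac{\log|g(\lambda_n)|}{\lambda_n}.$$

**Definition 2 (Aliasing and growth).** $\Lambda$ is *alias-free* on $\mathcal E(\Omega)$ if no nonzero $g\in\mathcal E(\Omega)$ vanishes on $\Lambda$. It is *growth-preserving* on $\mathcal E(\Omega)$ if $\gamma_\Lambda(g)=\gamma(g)$ for all $g\in\mathcal E(\Omega)$.

Growth preservation is a weak form of stability. It excludes, for example, a signal that grows exponentially while its samples stay bounded. It implies the absence of aliasing, because $\gamma(g)$ is finite for $g\ne0$ (Lemma 2).

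The next definition relaxes the universal sampling and interpolation of [4] by allowing constants that grow subexponentially.

**Definition 3 (Weakly universal sets).** Let $S$ be a multiband set.

1) $\Lambda$ *resolves* $S$ if there are constants $C_\ell=e^{o(\ell)}$ such that, for large $\ell$ and all $f\in A(S)$,
$$\sup_{\mathbb R}|f|\le C_\ell\sup\{|f(t)|:\ t\in\Lambda\ \text{or}\ t\notin(0,\ell)\}.$$

2) $\Lambda$ *interpolates on* $S$ if there are constants $C_\ell=e^{o(\ell)}$ with the following property for large $\ell$. For each $\lambda\in\Lambda\cap(0,\ell]$, some $f\in A(S)$ with $\|f\|_A\le C_\ell$ equals $1$ at $\lambda$ and $0$ at the other points of $\Lambda\cap(0,\ell]$.

3) $\Lambda$ is *weakly universal* if $\lambda_n/n\to T_s\in(0,\infty)$, it resolves every multiband set of measure less than $\omega_s=2\pi/T_s$, and it interpolates on every multiband set of measure greater than $\omega_s$.

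Ordinary stable sampling implies 1). Indeed, suppose that a separated set $\Lambda^*\subset\mathbb R$ satisfies
$$\|f\|_2^2\le C\sum_{\lambda\in\Lambda^*}|f(\lambda)|^2\qquad\text{for all }f\in PW(S^\delta). \tag{3}$$
For $f\in A(S)$, apply (3) to $f(t)\operatorname{sinc}(\delta(t-t_0))$. This gives $|f(t_0)|\le C'\sup_{\Lambda^*}|f|$, so $\Lambda^*\cap(0,\infty)$ resolves $S$.

**Proposition 1 (Examples of weakly universal sets).** The following sets are weakly universal with $\omega_s=2\pi/T_s$.

(a) The set $\lambda_n=T_s(n+\beta\{n\sqrt2\})$, $n\ge1$, where $\beta\in(0,1)$ is rational and $\{\cdot\}$ is the fractional part.

(b) Almost surely, a set of independent times $t_n$, uniformly distributed on intervals $J_n\subset(0,\infty)$ such that $|J_n|\ge an^{-d}$ for some $a,d>0$ and $\sup_{t\in J_n}|t-nT_s|=o(n/\log n)$.

(c) Almost surely, a Poisson process of intensity $1/T_s$ on $(0,\infty)$.

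Part (a) is a direct consequence of the theorem of Matei and Meyer [5]. All three parts are proved in Appendix C.

## III. THE SAMPLING THEOREM

### A. Shadows of the spectrum

**Definition 4 (Shadow width).** For $x\in\mathbb R$, the *shadow* $S_x(\Omega)$ is the set of $y\in\mathbb R$ for which some path in $\Omega\cap\{\operatorname{Re}z\ge x\}$ joins points $x+iy_1$ and $x+iy_2$ with $y_1<y<y_2$. The *shadow width* is
$$W(\Omega)=\sup_{x\in\mathbb R}|S_x(\Omega)|.$$

The shadow is open. It contains the section $\{y:x+iy\in\Omega\}$ and lies in the convex hull of that section. In particular, $W(\Omega)\le2\sup_{z\in\Omega}|\operatorname{Im}z|$.

The next two lemmas show that $S_x(\Omega)$ is the set of frequencies available at late times to signals of size $e^{xt}$. As with the FBI transform of analytic microlocal analysis [13], frequencies are measured through Gaussian windows,
$$\chi_s(t)=\exp\Big(-\frac{(t-s)^2}{2\theta s}\Big),\qquad s,\theta>0.$$

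**Lemma 2 (From signals to wave packets).** Let $0\ne g\in\mathcal E(\Omega)$. Then $x=\gamma(g)$ is finite. There are a multiband set $S\subset S_x(\Omega)$ and $\theta,c>0$ such that, for every large $s$, some $f_s\in A(S)$ satisfies
$$|e^{-xt}g(t)\chi_s(t)-f_s(t)|\le e^{-cs}\quad(t\in\mathbb R),\qquad |f_s(t)|\le e^{-cs}\quad(|t-s|\ge s/2).$$

**Lemma 3 (From wave packets to signals).** Let $S\subset S_x(\Omega)$ be a multiband set. There are a compact set $K\subset\Omega$ and $\theta,c>0$ such that, for every large $s$ and every $f\in A(S)$, some measure $\mu$ on $K$ satisfies
$$\|\mu\|\le e^{-cs}\|f\|_A,\qquad |e^{-xt}g_\mu(t)-f(t)\chi_s(t)|\le e^{-cs}\|f\|_A\quad(t\in\mathbb R).$$

The proofs are given in Appendices A and B.

### B. A criterion for arbitrary sampling sets

These lemmas reduce growth preservation for a planar spectrum to a question about real frequencies.

**Proposition 2 (Reduction to shadows).** A sampling set $\Lambda$ is growth-preserving on $\mathcal E(\Omega)$ if and only if it resolves every multiband subset of every shadow $S_x(\Omega)$.

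*Proof.* Suppose $\gamma_\Lambda(g)<\gamma(g)=x$, and take $S$ and $f_s$ from Lemma 2. For some $c'\in(0,c)$ and all large $s$, we have $|f_s|\le e^{-c's}$ on $\Lambda$ and outside $(s/2,3s/2)$. If $\Lambda$ resolved $S$, then taking $\ell=2s$ would give $|f_s(s)|\le e^{-c's+o(s)}$. The same bound would hold for $|e^{-xs}g(s)|$, contrary to $\gamma(g)=x$. Thus
$$\gamma_\Lambda(g)<\gamma(g)\ \Longrightarrow\ \text{some multiband subset of }S_{\gamma(g)}(\Omega)\text{ is not resolved}. \tag{4}$$
This proves sufficiency.

Conversely, suppose $\Lambda$ does not resolve $S\subset S_x(\Omega)$. Then there are $\varepsilon>0$, $\ell_k\to\infty$, $f_k\in A(S)$ and $s_k\in(0,\ell_k)$ such that
$$\sup|f_k|=|f_k(s_k)|=1,\qquad |f_k|\le e^{-\varepsilon\ell_k}\ \text{on }\Lambda\text{ and outside }(0,\ell_k).$$
The $f_k$ have bounded exponential type and are bounded by $1$ on $\mathbb R$, so they form a normal family. Every limit function vanishes on $(-\infty,0]$ and hence identically. Therefore $s_k\to\infty$. Passing to a subsequence, we may assume that $s_1$ is large and $s_{k+1}\ge2s_k$.

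Choose $\delta>0$ with $S^\delta\subset S_x(\Omega)$, and multiply $f_k$ by $\operatorname{sinc}(\delta(t-s_k))$. The displayed properties persist. By Plancherel's theorem and the Cauchy–Schwarz inequality, the new $f_k$ are bounded in $A(S^\delta)$.

Let $\mu_k$ be given by Lemma 3 for $f_k$ and $s_k$. Fix $0<c'<\min\{c,\varepsilon,1/(8\theta)\}$. Then $\mu=\sum_ke^{c's_k}\mu_k$ is a finite measure on $K$, and uniformly on $\mathbb R$,
$$e^{-xt}g_\mu(t)=\sum_ke^{c's_k}f_k(t)\chi_{s_k}(t)+O(1).$$
The right side is bounded on $\Lambda$. At $t=s_k$ its modulus is $e^{c's_k}+O(1)$, because $\chi_{s_j}(s_k)\le e^{-s_j/(8\theta)}$ for $j\ne k$. Hence $\gamma_\Lambda(g_\mu)\le x<x+c'\le\gamma(g_\mu)$. ∎

### C. The lower bound of sampling frequency

**Theorem 1 (Landau-type sampling theorem).** Let $\Omega$ be a spectral region, and let $\Lambda\subset(0,\infty)$ be a sampling set of frequency $\omega_s$.

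(a) If $\Lambda$ is growth-preserving on $\mathcal E(\Omega)$, then
$$\omega_s\ge W(\Omega). \tag{5}$$

(b) If $\Lambda$ is weakly universal, the following are equivalent: $\Lambda$ is alias-free on $\mathcal E(\Omega)$; $\Lambda$ is growth-preserving on $\mathcal E(\Omega)$; inequality (5) holds.

*Proof.* (a) We count dimensions, in the spirit of [3]. Suppose $\omega_s<W(\Omega)$. Choose $x$, a multiband set $S$, $\delta>0$ and $\kappa\in(0,1/2)$ with
$$S^\delta\subset S_x(\Omega),\qquad(1-2\kappa)|S|>\omega_s.$$
The functions in $A(S)$ of period $(1-2\kappa)\ell$ form a space of dimension $(1-2\kappa)\ell|S|/2\pi+O(1)$. For arbitrarily large $\ell$, this exceeds $\#(\Lambda\cap[0,\ell])$. Some nonzero $p$ in the space then vanishes on $\Lambda\cap[0,\ell]$. By periodicity we can normalize it so that $\sup|p|=|p(s)|=1$ with $s\in[\kappa\ell,(1-\kappa)\ell]$. Put
$$f(t)=p(t)\operatorname{sinc}^m\big(\delta(t-s)/m\big),\qquad m=\lfloor\delta\kappa\ell/e\rfloor. \tag{6}$$
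Then $f\in A(S^\delta)$ and $|f(s)|=1$, while $|f|\le e^{-m}$ on $\Lambda$ and outside $(0,\ell)$. So $\Lambda$ does not resolve $S^\delta$, and by Proposition 2 it is not growth-preserving.

(b) Assume (5). A compact subset of a nonempty open set of finite measure in $\mathbb R$ has strictly smaller measure. Hence every multiband subset of a shadow has measure less than $\omega_s$ and is resolved. By Proposition 2, $\Lambda$ is growth-preserving, and therefore alias-free.

It remains to produce aliasing when $\omega_s<W(\Omega)$. Choose $x$ and a multiband set $S\subset S_x(\Omega)$ with $|S|>\omega_s$. For large $\lambda\in\Lambda$, interpolation with $\ell=2\lambda$ gives $f_\lambda\in A(S)$ with $\|f_\lambda\|_A\le e^{o(\lambda)}$ that equals $1$ at $\lambda$ and $0$ at the other points of $\Lambda\cap(0,2\lambda]$. Outside $(0,2\lambda]$ we have $\chi_\lambda\le e^{-\lambda/(2\theta)}$.

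Apply Lemma 3 to $f_\lambda$ with $s=\lambda$. After decreasing $c$, we obtain for all large $\lambda$ a measure $\mu_\lambda$ on $K$ with
$$\|\mu_\lambda\|\le e^{-c\lambda},\qquad|e^{-xt}g_{\mu_\lambda}(t)-\delta_{t\lambda}|\le e^{-c\lambda}\quad\text{for }t\in\Lambda\cup(-\infty,0]. \tag{7}$$
Here $\delta_{t\lambda}$ is the Kronecker symbol.

Remove finitely many points from $\Lambda$ to obtain a set $\Lambda'$ such that (7) holds for all $\lambda\in\Lambda'$ and $\sum_{\lambda\in\Lambda'}e^{-c\lambda}\le1/2$. The matrix $(e^{-xt}g_{\mu_\lambda}(t))_{t,\lambda\in\Lambda'}$ is within $1/2$ of the identity as an operator on $\ell^\infty(\Lambda')$, so it is invertible. Hence there are bounded coefficients $a_\lambda$ such that the signal of $\mu=\sum a_\lambda\mu_\lambda$ is nonzero at one point of $\Lambda'$ and zero at all the others.

By (7), $\mu$ is a finite measure on $K$. Thus $g_\mu$ is a nonzero element of $\mathcal E(\Omega)$ that vanishes at all but finitely many points of $\Lambda$. Multiply it by a nonzero polynomial vanishing at those points. By Lemma 1, the product is a nonzero element of $\mathcal E(\Omega)$ that vanishes on $\Lambda$. ∎

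**Remark 1 (Scope).** Weak universality does not involve $\Omega$, so one set from Proposition 1 serves all spectral regions at once. Part (a) concerns growth-preserving sets. We claim no such bound for arbitrary sets that are merely alias-free. Already for Fourier spectra, special sets give uniqueness far below Landau's rate [14].

**Remark 2 (Completeness of exponentials).** By the Hahn–Banach and Runge theorems, $\Lambda$ is alias-free exactly when $\{e^{\lambda z}\}_{\lambda\in\Lambda}$ is complete in the space of holomorphic functions on $\Omega$. This is the formulation used in [9]–[11]. Theorem 1(b) solves that completeness problem for weakly universal exponents on every spectral region.

For uniform sampling, the same argument gives an exact criterion.

**Corollary 1 (Uniform sampling).** The set $\{nT_s:n\ge1\}$ is growth-preserving on $\mathcal E(\Omega)$ if and only if no shadow contains two distinct points congruent modulo $\omega_s=2\pi/T_s$.

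*Proof.* If there are no such points, Parseval's identity gives (3) for $\Lambda^*=T_s\mathbb Z$ whenever $S^\delta$ lies in a shadow. If $\omega$ and $\omega'$ are such points, use (6) with $p(t)=(e^{i\omega t}-e^{i\omega't})/2$, which vanishes on $T_s\mathbb Z$ and has periodic modulus. It shows that small bands around $\omega$ and $\omega'$ together form an unresolved set. In both cases Proposition 2 applies. ∎

For the strip $\Omega=\{|\operatorname{Im}z|<\omega_s/2\}$, Corollary 1 recovers the sufficiency of (1).

### D. Two-sided sampling

Samples at negative times can lower the threshold further.

**Theorem 2 (Two-sided sampling theorem).** Let $\Lambda_+$ and $\Lambda_-$ be weakly universal sets with the same frequency $\omega_s$. Then $\Lambda_+\cup(-\Lambda_-)$ is alias-free on $\mathcal E(\Omega)$ if and only if
$$\omega_s\ge W_2(\Omega):=\sup_{x+x'\ge0}\min\{|S_x(\Omega)|,\,|S_{x'}(-\Omega)|\}.$$

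*Proof.* Suppose $g\ne0$ vanishes at all the sampling times. The signal $\check g(t)=g(-t)$ lies in $\mathcal E(-\Omega)$. Put $x=\gamma(g)$ and $x'=\gamma(\check g)$. Then $x+x'\ge0$, since this sum is the horizontal width of the indicator diagram of $g$ [7, Ch. I]. By (4), each of the open sets $S_x(\Omega)$ and $S_{x'}(-\Omega)$ contains a multiband set of measure at least $\omega_s$. Hence $W_2(\Omega)>\omega_s$.

Conversely, suppose that $x+x'\ge0$ and that both shadows have measure greater than $\omega_s$. The weight $w(t)=\max\{e^{xt},e^{-x't}\}$ equals $e^{xt}$ for $t\ge0$ and $e^{-x't}$ for $t\le0$. Apply (7) to $(\Omega,\Lambda_+,x)$ and, with time reversed, to $(-\Omega,\Lambda_-,x')$. For every sampling time $\lambda$ with $|\lambda|$ large, we obtain a measure $\mu_\lambda$ on a fixed compact subset of $\Omega$ such that
$$\|\mu_\lambda\|\le e^{-c|\lambda|},\qquad|g_{\mu_\lambda}(t)/w(t)-\delta_{t\lambda}|\le e^{-c|\lambda|}$$
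at all sampling times $t$ of either sign. The last two paragraphs of the proof of Theorem 1, with $w(t)$ in place of $e^{xt}$, now produce aliasing. ∎

## IV. EXAMPLES OF SIGNAL SPACES

### A. Infinite-dimensional signal spaces

If every vertical section of $\Omega$ is an interval, the shadows equal the sections. Then $W(\Omega)$ is the supremum of the lengths of the vertical chords, in agreement with the classical results for straight and curvilinear strips.

Next consider a finite sum $g(t)=\sum_je^{\alpha_jt}f_j(t)$, with distinct real $\alpha_j$ and $f_j\in A(S_j)$ for multiband sets $S_j$. Cover each band of $\alpha_j+iS_j$ by a thin open rectangle, keeping the rectangles disjoint. The shadows again equal the sections. A weakly universal set therefore determines such signals as soon as
$$\omega_s>\max_j|S_j|.$$
The bandwidths belonging to different growth rates do not add.

The following example shows that sections alone do not determine the rate.

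**Proposition 3 (Mirror-image regions).** For $0<2\varepsilon<h$, let
$$\Omega_<=\{x+iy:\ |x-|y||<\varepsilon,\ |y|<h\},\qquad\Omega_>=-\Omega_<.$$
Then $W(\Omega_<)=4\varepsilon$ and $W(\Omega_>)=2h$, while $W_2\le4\varepsilon$ for both regions. On either region, uniform sampling aliases for every $\omega_s<2h$.

*Proof.* For $x<\varepsilon$, the section of $\Omega_<$ is empty or an interval of length less than $4\varepsilon$. For $x\ge\varepsilon$, the set $\Omega_<\cap\{\operatorname{Re}z\ge x\}$ misses the real axis, so no path in it joins the two arms. In both cases the shadow equals the section. Its measure is at most $4\varepsilon$, with equality at $x=\varepsilon$.

In $\Omega_>$, the points $-h\pm iy$ with $h-\varepsilon<y<h$ are joined through the origin by a path in $\{\operatorname{Re}z\ge-h\}$. Hence $S_{-h}(\Omega_>)=(-h,h)$.

The bound on $W_2$ follows from $W_2(\Omega)\le\min\{W(\Omega),W(-\Omega)\}$. Finally, for $\omega_s<2h$ the signals $e^{\pm\omega_st/2}\sin(\omega_st/2)$ belong to the two classes respectively, and they vanish on $T_s\mathbb Z$. ∎

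On $\Omega_<$, an arbitrarily small uniform jitter of the clock thus lowers the threshold from $2h$ to $4\varepsilon$, almost surely.

### B. Finite-dimensional signal spaces

A polynomial and exponential signal $\sum_{k=1}^mp_k(t)e^{z_kt}$ has spectrum $\{z_1,\dots,z_m\}$. Disjoint discs of radius $\varepsilon$ about these points form a region with $W\le2m\varepsilon$. The difference of two such signals is of the same kind. Hence a weakly universal set of any positive frequency distinguishes all of them, with no prior knowledge of the $z_k$. The bound (1) for these signals is $2\max_k|\operatorname{Im}z_k|$.

## V. RECONSTRUCTION METHOD

### A. Description of the method

Let $K\subset\Omega$ be a compact set known to contain the Koopman spectrum. Let $\Gamma$ be the boundary of a finite union of closed grid squares in $\Omega$ whose interior contains $K$. Define
$$k(t,s)=\int_\Gamma e^{zt+\bar zs}\,|dz|.$$
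Given $N$ samples, solve the linear system $\sum_{n\le N}k(\lambda_j,\lambda_n)a_n=g(\lambda_j)$, $j\le N$, and put
$$g_N(t)=\sum_{n\le N}a_nk(t,\lambda_n).$$
The matrix is invertible, being the Gram matrix of linearly independent functions.

### B. Theoretical convergence

The next result does not require the time delays of $g$ to form a basis, an assumption made for reconstruction in [2].

**Theorem 3 (Convergence).** Let $\Lambda$ be alias-free on $\mathcal E(\Omega)$, and let $g$ belong to a generator-bounded space with $\sigma(L)\subset K$. Then $g_N\to g$ uniformly on bounded intervals.

*Proof.* This is the usual projection argument for kernel interpolation. Put $e_t(z)=e^{\bar zt}$. By (2), $g(t)=\langle\phi,e_t\rangle$ for some $\phi\in L^2(\Gamma)$. Then $g_N(t)=\langle P_N\phi,e_t\rangle$, where $P_N$ is the orthogonal projection onto the span of $e_{\lambda_1},\dots,e_{\lambda_N}$.

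The vectors $P_N\phi$ converge to some $\phi_\infty$. The signal $\langle\phi-\phi_\infty,e_t\rangle$ lies in $\mathcal E(\Omega)$ and vanishes on $\Lambda$, so it is zero. Therefore
$$|g(t)-g_N(t)|\le\|\phi_\infty-P_N\phi\|\,k(t,t)^{1/2}\to0.\qquad∎$$

## VI. CONCLUSIONS

For a Koopman spectrum in a known open region without holes, the shadow width is the least frequency at which samples at positive times can preserve growth rates. For weakly universal sets it is also the exact aliasing threshold. It reduces to the bound of [2] on a symmetric strip and to Landau's rate on a union of horizontal strips. In general it depends on how the parts of the region are connected and on the direction of time.

Two questions are left open. One is the rate of convergence of the reconstruction, particularly with noisy samples. The other is the least frequency of an alias-free set that is not required to preserve growth.

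## APPENDIX A: PROOF OF LEMMA 2

This appendix and the next use the identity
$$\int_{\mathbb R}e^{wt}\chi_s(t)\,dt=\sqrt{2\pi\theta s}\;e^{s\psi(w)},\qquad\psi(w)=w+\tfrac12\theta w^2. \tag{8}$$

Write $g=g_\mu$ with $K=\operatorname{supp}\mu\subset\Omega$. As in Pólya's theory of the Borel transform [7], put
$$B(z)=\int\frac{d\mu(\zeta)}{z-\zeta}\quad(z\notin K),\qquad G(z)=\int_0^\infty g(t)e^{-zt}dt\quad(\operatorname{Re}z>\gamma(g)).$$
These functions agree for large $\operatorname{Re}z$, hence at all points of the domain of $G$ with $|z|$ large. If $\gamma(g)=-\infty$, then $G$ is entire and tends to $0$ at infinity, which forces $g=0$. So $x=\gamma(g)$ is finite. Replacing $g$ by $e^{-xt}g$ and $\Omega$ by $\Omega-x$, we assume $x=0$.

*Step 1: $G$ continues analytically through $iy$ whenever $y\notin S_0(\Omega)$.* Let $H=\{\operatorname{Re}z\ge0\}$. We have $iy\notin\Omega$. The path components of $\Omega\cap H$ are relatively open in $H$, and none meets both vertical rays issuing from $iy$. Hence $K\cap H$ is a disjoint union of compact sets $K_1$ and $K_2$, where $K_1$ misses the lower ray and $K_2$ misses the upper ray.

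Let $K_j^*$ be the union of $K_j$ and its mirror image in the imaginary axis. These two compact sets are disjoint, and neither separates $iy$ from $\infty$. Janiszewski's theorem [15, Sec. 1.1] states that, in this situation, their union does not separate these points either.

Take a path from $iy$ to a large positive number that avoids $K_1^*\cup K_2^*$, and fold it into $H$ by $u+iv\mapsto|u|+iv$. The folded path avoids $K$, and so does its translate by a small $\varepsilon>0$. Both $G$ and $B$ are holomorphic along the translate, so they agree near $iy+\varepsilon$. Thus $B$ continues $G$ to a disc about $iy$.

*Step 2: a new contour.* The set of $y$ such that $G$ does not continue through $iy$ is compact, and by Step 1 it lies in $S_0(\Omega)$. Choose a multiband set $S'$ containing it in its interior, and $a>0$, such that $S=(S')^a\subset S_0(\Omega)$.

Choose $R>a$ so large that $K\subset\{|z|<R\}$, $S\subset(-R,R)$, and $G=B$ on $\{\operatorname{Re}z>0,\ |z|\ge R\}$. By compactness, there is $b\in(0,R)$ such that $G$ continues to a neighborhood of
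$$\{\operatorname{Re}z\ge-b,\ \operatorname{Im}z\in[-R,R]\setminus\operatorname{int}S'\}.$$

We have $g(t)=\frac1{2\pi i}\oint e^{zt}B(z)\,dz$ over the boundary of the square $[-R,R]^2$. On the part of this boundary with $\operatorname{Re}z\ge-b$, the function $B$ equals $G$. Deform that part to the line $\operatorname{Re}z=-b$, with a rectangular detour to $\operatorname{Re}z=\eta$ along each band of $S'$. Here $\eta\in(0,R)$ is arbitrary. We obtain $g=g_\nu$ for a finite measure $\nu$ in the square, each point $u+iv$ of whose support satisfies
$$u\le-b,\qquad\text{or}\qquad u\le\eta\ \text{ and }\ v\in S'. \tag{9}$$

*Step 3: estimates.* Take $\theta=1/(16R)$ and $\eta=\theta a^2/16$. For $|u|\le R$, the quantity $u+\theta u^2/2$ is at most $u/2$ if $u\le0$, and at most $2u$ if $u\ge0$. If $\omega\notin S$, then $|v-\omega|\ge a$ in the second case of (9). In both cases, therefore,
$$\operatorname{Re}\psi(u+iv-i\omega)\le-c_0-\tfrac14\theta(v-\omega)^2,\qquad c_0=\min\{b/2,\ \theta a^2/8\}.$$

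By (8), the Fourier transform of $g\chi_s$ at $\omega$ is $\sqrt{2\pi\theta s}\int e^{s\psi(z-i\omega)}d\nu(z)$. Its $L^1$ norm on $\mathbb R\setminus S$ is thus $O(e^{-c_0s})$. Let $f_s$ be the inverse transform of its restriction to $S$. Then $|g\chi_s-f_s|=O(e^{-c_0s})$ uniformly on $\mathbb R$.

If $|t-s|\ge s/2$, then $|t|\le3|t-s|$ and $\chi_s(t)\le e^{-4R|t-s|}$. Since $|g(t)|\le\|\mu\|e^{R|t|}$, this gives $|g(t)\chi_s(t)|\le\|\mu\|e^{-Rs/2}$. The lemma follows for any $0<c<\min\{c_0,R/2\}$. ∎

## APPENDIX B: PROOF OF LEMMA 3

We may assume $x=0$. For $\omega_0\in S$, take a path from $iy_1$ to $iy_2$ as in Definition 4, with $y_1<\omega_0<y_2$. Shift it slightly to the right, make it polygonal, and reconnect its ends by horizontal segments. The resulting path $\Gamma$ lies in $\Omega\cap\{\operatorname{Re}z\ge0\}$ and meets the imaginary axis only at its endpoints. Let $\Gamma'$ be $\Gamma$ together with the rays from $-i\infty$ to $iy_1$ and from $iy_2$ to $+i\infty$. Then $\Gamma'$ has positive distance from $i\omega_0$.

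By compactness, there are $a>0$ and a partition of $S$ into finitely many Borel sets, each with one such path, so that $|z-i\omega|\ge a$ on the path $\Gamma'_\omega$ assigned to $\omega$. Let $K$ be the union of the finitely many paths $\Gamma_\omega$. Choose $\theta>0$ with $\theta\operatorname{Re}z\le1$ on $K$.

By (8), Fourier inversion and Cauchy's theorem,
$$e^{i\omega t}\chi_s(t)=\frac{\sqrt{2\pi\theta s}}{2\pi i}\int_{\Gamma'_\omega}e^{zt}e^{s\psi(i\omega-z)}\,dz.$$
For $z=u+iv\in\Gamma'_\omega$ we have $u\ge\theta u^2$, and so
$$\operatorname{Re}\psi(i\omega-z)=-u+\tfrac12\theta u^2-\tfrac12\theta(v-\omega)^2\le-\tfrac12\theta|z-i\omega|^2.$$

The integral over $\Gamma_\omega$ therefore contributes the signal of a measure on $K$ of total variation $O(\sqrt s\,e^{-\theta a^2s/2})$. On the two rays $|e^{zt}|=1$ for real $t$, so their contribution obeys the same bound. Both bounds are uniform in $\omega\in S$ and $t\in\mathbb R$. Integrating in $\omega$ against the measure that represents $f$ proves the lemma with $c=\theta a^2/4$. ∎

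## APPENDIX C: PROOF OF PROPOSITION 1

### A. The quasi-periodic set

We use the following theorem of Matei and Meyer [5]; see also [16, Theorem M]. Let a lattice in $\mathbb R^2$ project injectively to both axes. Let $\Lambda^*$ consist of the first coordinates of the lattice points whose second coordinate lies in $[0,1)$, and let $1/T_s$ be its density. Let $S$ be a multiband set.

- If $|S|<2\pi/T_s$, then $\|f\|_2^2\le C\sum_{\lambda\in\Lambda^*}|f(\lambda)|^2$ for all $f\in PW(S)$.
- If $|S|>2\pi/T_s$, then every $v\in\ell^2(\Lambda^*)$ is the restriction of some $f\in PW(S)$ with $\|f\|_2\le C\|v\|$.

The lattice $\{(T_s(n+\beta(n\sqrt2-m)),\,n\sqrt2-m):n,m\in\mathbb Z\}$ satisfies the hypothesis, and $\Lambda^*\cap(0,\infty)$ is the set in (a). Resolution follows from (3). Interpolation follows because $\|f\|_A\le C\|f\|_2$ on $PW(S)$.

### B. The random sets

Part (c) follows from (b). Given the number of Poisson points in each unit interval, the points are independent and uniform in their intervals, and almost surely the $n$th point is $nT_s+O(n^{2/3})$.

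To prove (b), scale so that $T_s=1$. Choose deterministic numbers $r_N$ with
$$N^{2/3}\le r_N=o(N/\log N),\qquad|t-n|\le r_N\quad(t\in J_n,\ n\le2N).$$
For large $N$, the set $\Lambda_N=\Lambda\cap(0,N]$ lies in $\{t_1,\dots,t_{2N}\}$ and differs from $\{t_1,\dots,t_N\}$ by $O(r_N)$ points. Put $z_\lambda=e^{2\pi i\lambda/N}$ and
$$Q_S=\{q\in\mathbb Z:2\pi q/N\in S\},\qquad V_S=(z_\lambda^q)_{\lambda\in\Lambda_N,\ q\in Q_S}.$$
Norms of vectors are Euclidean, and the norm of a polynomial is that of its coefficient vector. It suffices to verify Definition 3 for integers $\ell=N$.

*Step 1: a determinant bound.* For each $N$, fix a set $Q$ of $N$ integers of size $O(N)$. Let $\Delta(t)=\det(e^{2\pi iqt_n/N})_{n\le N,\,q\in Q}$. We claim that almost surely
$$\log|\Delta(t_1,\dots,t_N)|\ge-o(N^2). \tag{10}$$

The determinant is a nonzero Laurent polynomial with integer coefficients in the variables $e^{2\pi it_n/N}$. By Jensen's formula, applied one variable at a time, the mean of $\log|\Delta|$ over $[0,N]^N$ is nonnegative. This is the classical lower bound for the Mahler measure. Hadamard's inequality gives $|\Delta|\le N^{N/2}$ there.

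By Markov's inequality, a uniform random point of $[0,N]^N$ thus satisfies $|\Delta|\ge N^{-N}$ with probability at least $2/3$. With probability tending to $1$, its $n$th smallest coordinate is within $N^{2/3}$ of $n$ for all $n$. So for large $N$ we can fix $u\in\mathbb R^N$ with
$$|\Delta(u)|\ge N^{-N},\qquad|u_n-n|\le r_N.$$

For $t\in\prod_{n\le N}J_n$, let $F(\zeta)=\Delta(t+\zeta(u-t))$. Hadamard's inequality gives
$$M:=\log\max_{|\zeta-1|\le2e}|F(\zeta)/F(1)|=O(Nr_N).$$
Cartan's minimum modulus theorem [7, Ch. I, Thm. 11] gives, for $0<\eta<1/2$, the bound $\log|F/F(1)|\ge-CM\log(1/\eta)$ in $|\zeta-1|\le1$, outside discs whose radii sum to at most $\eta$. Take $\rho=N^{-d-4}$ and $\eta=\rho N^{-2}$. There is then a deterministic $L_N=O(Nr_N\log N)=o(N^2)$ such that $\log|F|\ge-L_N$ on all but a fraction $2N^{-2}$ of $[0,\rho]$.

By Fubini's theorem, for some fixed $\zeta\in[0,\rho]$ the random vector $t'=t+\zeta(u-t)$ satisfies $\log|\Delta(t')|<-L_N$ with probability at most $2N^{-2}$. Its coordinates are independent and uniform on intervals whose endpoints are within $\rho N$ of those of the $J_n$. The laws of $t$ and $t'$ therefore differ in total variation by $O(\rho N^{d+2})=O(N^{-2})$. The Borel–Cantelli lemma gives (10).

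*Step 2: few small singular values.* The singular values of the square matrix in Step 1 are at most $N$. By (10), for each $\varepsilon>0$ only $o(N)$ of them are at most $e^{-\varepsilon N}$. Choose $Q\supset Q_S$ if $|S|<2\pi$, and $Q\subset Q_S$ if $|S|>2\pi$. Passing between $\Lambda_N$ and $\{t_1,\dots,t_N\}$ costs only $o(N)$ linear conditions. Hence the following hold almost surely, for all $\varepsilon>0$ and all multiband sets $S$ with rational endpoints.

- (R1) If $|S|<2\pi$, every subspace on which $\|V_Sv\|\le e^{-\varepsilon N}\|v\|$ has dimension $o(N)$.
- (R2) If $|S|>2\pi$, every subspace on which $\|V_S^Tv\|\le e^{-\varepsilon N}\|v\|$ has dimension $o(N)$.

A union bound and the Borel–Cantelli lemma also show that, almost surely, $t_1,\dots,t_{2N}$ are at mutual distance at least $N^{-d-4}$ for all large $N$. We fix an outcome with all these properties.

*Step 3: resolution.* We need an inequality for factors of polynomials, of the type in [17]. If $\deg p\le D$ and $\deg h\le m$, then
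$$\|p\|\,\|h\|\le2^m\binom{D+m}{m}\|ph\|. \tag{11}$$
To see this, note that on the unit circle $|h|$ is a constant multiple of $|\prod_{j=1}^m(1-a_jz)|$ for some $|a_j|\le1$. By Parseval's identity we may take $h$ to be this product, so that $\|h\|\le2^m$. The Taylor coefficients of $1/h$ are dominated by those of $(1-z)^{-m}$, the first $D+1$ of which sum to $\binom{D+m}{m}$. Young's inequality applied to $p=(ph)/h$ gives (11).

Let $|S|<2\pi$. We claim that every $N$-periodic $p\in A(S)$ satisfies
$$\|p\|\le e^{o(N)}\max_{\Lambda_N}|p|. \tag{12}$$
Otherwise, for some $\varepsilon>0$ and infinitely many $N$, there is such a $p$ with $\|p\|=1$ and $|p|\le e^{-3\varepsilon N}$ on $\Lambda_N$. Up to a monomial factor, $p$ is a polynomial of degree $D=O(N)$ in $e^{2\pi it/N}$.

Put $m=\lfloor\kappa N\rfloor$. Choose $\kappa>0$ so small that the constant in (11) is at most $e^{\varepsilon N}$, and that $S+[0,2\pi\kappa]$ lies in a multiband set $S'$ with rational endpoints and $|S'|<2\pi$. For every $h$ of degree at most $m$ and large $N$,
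$$\|V_{S'}(ph)\|\le O(N)e^{-3\varepsilon N}\|h\|\le e^{-\varepsilon N}\|ph\|.$$
The products $ph$ form a space of dimension $m+1$, contrary to (R1). This proves (12).

Now let $f\in A(S)$ satisfy $|f|\le\tau$ on $\Lambda$ and outside $(0,N)$, and let $t_0\in(0,N)$. Fix $\delta>0$ with $|S^{2\delta}|<2\pi$, and put $f_0(t)=f(t)\operatorname{sinc}^2(\delta(t-t_0))$. By Poisson summation, $p(t)=\sum_{j\in\mathbb Z}f_0(t+jN)$ lies in $A(S^{2\delta})$. Moreover $|p-f_0|\le C\tau$ on $[0,N]$. Applying (12) to $S^{2\delta}$, and using $\sup|p|\le O(\sqrt N)\|p\|$, gives $|f(t_0)|\le e^{o(N)}\tau$. So $\Lambda$ resolves $S$.

*Step 4: small Vandermonde matrices.* We claim that for each $\varepsilon>0$, all small $\kappa>0$ and all large $N$, every $E\subset\Lambda_N$ with $m=\lfloor\kappa N\rfloor$ elements satisfies
$$\big\|\big((z_\lambda^k)_{\lambda\in E,\ 0\le k<m}\big)^{-1}\big\|\le e^{\varepsilon N}. \tag{13}$$

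An arc of length $l$ in $\mathbb R/N\mathbb Z$ contains at most $l+6r_N$ points of $\Lambda_N$. For $k\ge12r_N$, the $k$th nearest neighbor $\lambda'$ of a point $\lambda$ is therefore at distance at least $k/4$ modulo $N$, so that $|z_\lambda-z_{\lambda'}|\ge k/N$. For the nearer neighbors, the separation in Step 2 and $\min\Lambda>0$ give $|z_\lambda-z_{\lambda'}|\ge N^{-d-5}$. Since $r_N\log N=o(N)$,
$$\prod_{\lambda'\in E\setminus\{\lambda\}}|z_\lambda-z_{\lambda'}|\ge e^{-o(N)}\frac{m!}{N^m}\ge\exp\big(-\kappa N\log(e/\kappa)-o(N)\big).$$
The columns of the inverse in (13) are the coefficient vectors of the Lagrange polynomials. Each has norm at most $2^m$ divided by such a product. This proves (13).

*Step 5: interpolation.* Let $|S|>2\pi$. It suffices to show that $\|V_S^Tv\|\ge e^{-o(N)}\|v\|$ for all $v$. Then $V_S$ has a right inverse of norm $e^{o(N)}$, whose columns are the coefficient vectors of the required functions.

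Suppose instead that, for some $\varepsilon>0$ and infinitely many $N$, a unit vector $v$ satisfies $\|V_S^Tv\|\le e^{-5\varepsilon N}$. Choose a multiband set $S'\subset\operatorname{int}S$ with rational endpoints and $|S'|>2\pi$. Choose $\kappa$ so small that (13) holds and $S'+[0,2\pi\kappa]\subset S$.

Let $E$ index the $m$ largest values $|v_\lambda|$, and put $\tau=\min_{\lambda\in E}|v_\lambda|$. Apply (13) to the coordinates of $V_S^Tv$ indexed by $m$ consecutive integers in $Q_S$. This gives
$$(2N)^{-1/2}\le\|v|_E\|\le e^{\varepsilon N}\big(e^{-5\varepsilon N}+2N^{3/2}\tau\big),$$
so $\tau\ge e^{-2\varepsilon N}$ for large $N$.

For a polynomial $h(z)=\sum_{k<m}h_kz^k$, put $v^h=(v_\lambda h(z_\lambda))_{\lambda\in\Lambda_N}$. By (13), $\|v^h\|\ge e^{-3\varepsilon N}\|h\|$. On the other hand, $(V_{S'}^Tv^h)_q=\sum_kh_k(V_S^Tv)_{q+k}$, and hence, for large $N$,
$$\|V_{S'}^Tv^h\|\le\sqrt m\,e^{-5\varepsilon N}\|h\|\le e^{-\varepsilon N}\|v^h\|.$$
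The vectors $v^h$ form a space of dimension $m$, contrary to (R2). ∎
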